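# Discontinuous Growth Rate of an Impulsive System with Three Incommensurate Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the impulse time sequences of a linear impulsive system are periodic with commensurate periods, input-to-state stability (ISS) is decided by Floquet multipliers. We show that with three sequences this test can fail in the limit of incommensurate periods. For an explicit planar system there is a triple of periods, with Diophantine ratios, at which the growth rate is at least $1/20$ for almost all phases. This triple is a limit of rational triples at which all Floquet exponents equal $-1/20$ and the system is robustly ISS. In the same family, for every positive jump size and a dense set of ratios, the growth rate is discontinuous at a critical time scale. The proof shows that a sum of two Sturmian potentials can have a positive Lyapunov exponent at the top of its spectrum.

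## 1. Introduction

Lyapunov conditions for ISS of impulsive systems were given by Hespanha et al. (2008). Dashkovskiy and Feketa (2016) admitted several impulse time sequences, each with its own jump map, since this is what an interconnection of impulsive systems produces. Mancilla-Aguilar and Haimovich (2020) treated general time-varying systems. The dwell-time conditions in these works are sufficient ones.

The examples of Dashkovskiy and Feketa have periodic impulse sequences with a common period. For a linear system, Floquet theory then gives an exact test. Independent clocks, however, need not have a common period, and stability in that situation has been studied since Kleptsyn et al. (1984) and Ritchey and Franklin (1989). It is natural to ask:

*If incommensurate periods are approximated by commensurate ones, do the Floquet exponents converge to the true growth rate?*

The nearest known results suggest that they do. For analytic quasi-periodic cocycles, the Lyapunov exponent is jointly continuous in the cocycle and the frequency at rationally independent frequencies. This was proved for one frequency by Bourgain and Jitomirskaya (2002) and Avila et al. (2014), and for $2\times2$ cocycles with several frequencies by Bourgain (2005) and Powell (2022).

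Impulses lead to discontinuous cocycles, the simplest of which are Sturmian. For Sturmian potentials the exponent vanishes on the spectrum (Bellissard et al., 1989; Damanik and Lenz, 2006), which excludes the phenomenon found below. Damanik et al. (2022) extended this theory to periodic backgrounds. Discontinuity is known for specially constructed smooth and Gevrey cocycles (Wang and You, 2013; Xu and Zhang, 2026). Those constructions adjust a function at infinitely many scales, whereas a linear impulsive system has only finitely many parameters.

We answer the question in the negative for three impulse sequences. All matrices are fixed, and only the three periods vary. To our knowledge this is the first such example, and also the first sum of two Sturmian potentials shown to have a positive exponent on its spectrum.

Two ingredients are classical. Limits of periodic systems with irregular growth go back to Millionshchikov (1968). The description of a nearly rational Sturmian sequence by isolated defects appears in Bellissard et al. (1991). The new step is to let two clocks take turns in creating defects.

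Section 2 presents the system, and Section 3 reduces it to transfer matrices. Section 4 estimates the effect of a small change of one period. The main theorems are proved in Section 5, and their limitations are discussed in Section 6.

## 2. Motivation

Let $\gamma\in\mathbb R$, $\lambda>0$, and $\mathbb T_i=\theta_i+T_i\mathbb Z$ for $i=0,1,2$. Consider

$$
\begin{cases}
\dot x=(-\gamma x_1+x_2,\ -\gamma x_2)+u, & t\notin\mathbb T_0\cup\mathbb T_1\cup\mathbb T_2,\\
x=(-x_2^-,\ x_1^-), & t\in\mathbb T_0,\\
x=(x_1^--\lambda x_2^-,\ x_2^-), & t\in\mathbb T_1\text{ or }t\in\mathbb T_2.
\end{cases}\tag{1}
$$

This is a damped double integrator with a periodic quarter-turn and two periodic kicks. If impulses coincide, they are executed one after another, with the quarter-turn last.

**Example 1.** Take $\gamma=1/20$, $\lambda=5$ and the periods $(T,T/\alpha,T/\beta)$, where

$$
\alpha=\sum_{k=1,3,5,\dots}3^{-6^k},\qquad \beta=\sum_{k=0,2,4,\dots}2^{-6^k}.
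$$

Truncating the series gives commensurate periods. We will find $T_*\in[10,12]$ and rational numbers $T^{(k)}\to T_*$ for which the truncated systems have all Floquet exponents equal to $-1/20$, whatever the phases. One would conclude that the limit system is ISS with the same margin. In fact it is exponentially unstable. $\square$

## 3. Growth Rate and Transfer Matrices

Let $\Phi_\theta(t,s)$ be the transition matrix of (1) with $u=0$, including the jumps in $(s,t]$.

**Definition 1.** The *growth rate* of (1) is

$$
\Lambda(T_0,T_1,T_2)=\lim_{t\to\infty}\frac1t\ln\sup_\theta\|\Phi_\theta(t,0)\|.
$$

A change of the initial time only changes $\theta$, so the limit exists by submultiplicativity. System (1) is ISS uniformly over all phases if and only if $\Lambda<0$. Sufficiency follows by variation of constants. Conversely, uniform ISS gives $\sup_\theta\|\Phi_\theta(t,0)\|<1$ for some $t$.

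Put $T=T_0$ and $\omega=(\alpha,\beta)=(T_0/T_1,T_0/T_2)$. We consider $\omega\in[0,1)^2$, where a zero ratio means an absent sequence, and shift time so that $\theta_0=0$. The number of kicks in $(nT,(n+1)T]$, multiplied by $\lambda$, is

$$
V(n)=\lambda\big(\lfloor\xi+(n+1)\alpha\rfloor-\lfloor\xi+n\alpha\rfloor+\lfloor\eta+(n+1)\beta\rfloor-\lfloor\eta+n\beta\rfloor\big),
$$

where $\xi=-\theta_1/T_1$ and $\eta=-\theta_2/T_2$. We call these sequences the *potentials of $\omega$*.

The kicks commute with the flow. Hence, with $R$ the quarter-turn,

$$
\Phi_\theta(nT,0)=e^{-\gamma nT}R\,\Pi_nR^{-1},\qquad
\Pi_n=\prod_{j=n-1}^{0}\begin{pmatrix}T-V(j)&-1\\1&0\end{pmatrix}.
$$

The matrix $\Pi_n$ is the transfer matrix of the equation

$$
(H_V\psi)(n):=\psi(n+1)+\psi(n-1)+V(n)\psi(n)=T\psi(n).\tag{2}
$$

**Definition 2.** Let

$$
L_n(\omega,T)=\frac1n\int_0^1\!\!\int_0^1\ln\|\Pi_n\|\,d\xi\,d\eta,\qquad L=\inf_nL_n=\lim_nL_n.
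$$

Let $E(\omega)$ be the supremum of $\langle\Psi,H_V\Psi\rangle/\|\Psi\|^2$ over all potentials $V$ of $\omega$ and all finitely supported $\Psi\ne0$.

Thus $E(\omega)$ is the top of the spectrum, and $E(\omega)\le M:=2+2\lambda$. Each $L_n$ is continuous in $(\omega,T)$ by dominated convergence. Moreover,

$$
\Lambda\ge L(\omega,T)/T-\gamma.\tag{3}
$$

If $1,\alpha,\beta$ are rationally independent, Kingman's theorem shows that $\|\Phi_\theta(t,0)\|$ grows at exactly the rate $L/T-\gamma$ for almost every $\theta$.

Call $\omega$ a *coprime pair* if $\alpha$ and $\beta$ are rational with coprime reduced denominators $q$ and $r$. Its *period* is $P=qr$. A potential then depends only on $(\lfloor q\xi\rfloor,\lfloor r\eta\rfloor)\in\mathbb Z_q\times\mathbb Z_r$. By the Chinese remainder theorem, all potentials of $\omega$ are translates of one $P$-periodic sequence. So equality holds in (3), and $\Lambda$ is the largest Floquet exponent for every choice of phases.

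We use the following standard facts on periodic Jacobi operators (Teschl, 2000, Chapters 2 and 7). For a coprime pair $\omega$:

- The function $L(\omega,\cdot)$ is continuous. It vanishes on a nondegenerate interval ending at $E(\omega)$ and is strictly increasing on $[E(\omega),\infty)$.
- For $T\ge E(\omega)$, equation (2) has positive solutions $\varphi_\pm$ with $\varphi_\pm(n+P)=e^{\mp LP}\varphi_\pm(n)$. For $T=E(\omega)$ they are periodic.

If $T\le M$, every positive solution of (2) on $\mathbb Z$ satisfies $\psi(n\pm1)\le M\psi(n)$. Therefore, for $E(\omega)\le T\le M$ we have $e^L\le M$ and

$$
\varphi_\pm(n\pm t)\le Be^{-Lt}\varphi_\pm(n)\quad(t\ge0),\qquad B:=M^{2P}.\tag{4}
$$

Finally, since the Wronskian is constant, the quotient of any real solution by a positive solution is monotone in $n$.

## 4. Small Changes of One Period

All statements in this section also hold with $\alpha$ and $\beta$ exchanged. All frequencies lie in $[0,1)$.

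**Lemma 1 (Defects).** *Let $\alpha=p/q$ and $\alpha'=\alpha+1/(qD)$, where $D\ge2$ is an integer.*

*(a) Every potential of $(\alpha',\beta)$ has a progression of sites with step $D$, called defects, such that strictly between consecutive defects it coincides with a potential of $(\alpha,\beta)$.*

*(b) Let $V$ and $\tilde V$ be the potentials of $(\alpha,\beta)$ with phases $(\xi,\eta)$ and $(\xi+1/q,\eta)$, and let $j\in\mathbb Z$. Some potential of $(\alpha',\beta)$ is at least $V$ on $[j-D,j-1]$ and equals $\tilde V$ on $[j,j+D-2]$.*

*Proof.* We have

$$
\lfloor\xi'+n\alpha'\rfloor=\lfloor(i_n+np)/q\rfloor,\qquad i_n=\lfloor q\xi'+n/D\rfloor .
$$

For (a), take as defects the sites with $i_{n+1}\ne i_n$.

For (b), choose $\xi'$ with $q\xi'+j/D=\lfloor q\xi\rfloor+1$. Then $i_n=\lfloor q\xi\rfloor$ on $[j-D,j-1]$ and $i_n=\lfloor q\xi\rfloor+1$ on $[j,j+D-1]$. At the defect $j-1$, the increase of $i_n$ can only raise the potential. $\square$

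For the rest of the section, $\omega=(\alpha,\beta)$ is a coprime pair with denominators $q,r$ and period $P$, and $B=M^{2P}$. We assume that $\omega'=(\alpha+1/(qD),\beta)$ is also a coprime pair, and we write $E'=E(\omega')$.

The next lemma shows that rare defects cost little, unless $T$ is extremely close to $E'$.

**Lemma 2 (Loss).** *If $E(\omega)\le E'<T\le M$, then*

$$
L(\omega',T)\ge L(\omega,T)-\frac1D\ln\frac{MB}{T-E'}.
$$

*Proof.* Take a potential of $\omega'$ with defects $D\mathbb Z$, and restrict $T-H$ to $[1,nD]$. The determinant of this matrix is an entry of the transfer matrix over that interval.

The matrix is at least $(T-E')I$, and hence so is its Schur complement on the $n$ defects. Its determinant is therefore at least $(T-E')^n$ times the product of the determinants of the $n$ blocks between defects.

On a block $[s+1,s+D-1]$ the potential is one of $\omega$. The determinant of the block is $w(s+D)$, where $w$ solves (2) with $w(s)=0$ and $w(s+1)=1$. The quotient $w/\varphi_-$ increases, so (4) gives

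$$
w(s+D)\ge\frac{\varphi_-(s+D)}{\varphi_-(s+1)}\ge\frac{e^{L(\omega,T)D}}{MB}.
$$

Take logarithms, divide by $nD$ and let $n\to\infty$. $\square$

Set

$$
\varepsilon=\frac{\lambda}{16M},\qquad \kappa=\frac{\varepsilon}{MP}.
$$

**Lemma 3 (Crossing).** *Let $r\ge2$ and $E(\omega)\le T\le M$. Let $U$ and $\tilde U$ be the potentials of $\omega$ with phases $(\xi,\eta)$ and $(\xi,\eta+1/r)$, and let $\tilde\varphi$ be the solution $\varphi_+$ for $\tilde U$. Suppose that $\psi>0$ on $[0,P+1]$ and that:*

- *consecutive ratios of $\psi$ lie in $[1/M,M]$;*
- *$H_U\psi=T\psi$ at the sites $1,\dots,P$;*
- *$\psi(P)\le(1+\varepsilon)e^{-LP}\psi(0)$, where $L=L(\omega,T)$.*

*Then for some $j\in[1,P+1]$,*

$$
\frac{\tilde\varphi(j)}{\tilde\varphi(j-1)}>\frac{\psi(j)}{\psi(j-1)}+\kappa .
$$

*Proof.* Denote the two ratios by $\tilde m(j)$ and $m(j)$. Suppose that $\tilde m\le m+\kappa$ on $[1,P+1]$. Then $\tilde m\le(1+\varepsilon/P)m$ there.

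The difference $\lfloor\eta+1/r+n\beta\rfloor-\lfloor\eta+n\beta\rfloor$ is the indicator of one residue class modulo $r$. As $r\ge2$, there is $i\in[1,P]$ with $\tilde U(i)=U(i)-\lambda$. Equation (2) at $i$ gives

$$
\frac1{\tilde m(i)}=\frac1{m(i)}+\lambda+m(i+1)-\tilde m(i+1)\ge\frac1{m(i)}+\frac\lambda2 .
$$

Hence $m(i)/\tilde m(i)\ge1+\lambda/(2M)=1+8\varepsilon$.

Since $\tilde U$ is a translate of $U$, it has the same exponent $L$. Multiplying the ratios over one period yields

$$
e^{-LP}=\prod_{j=1}^P\tilde m(j)\le\frac{(1+\varepsilon/P)^P}{1+8\varepsilon}\,\frac{\psi(P)}{\psi(0)}\le\frac{e^{2\varepsilon}}{1+8\varepsilon}\,e^{-LP}.
$$

This is impossible, because $0<\varepsilon<1/32$. $\square$

We now place a defect of the second clock close to a defect of the first. This raises the top of the spectrum by an amount that is exponentially small in $P$, but only polynomially small in $D$.

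**Lemma 4 (Gain).** *Let $r\ge2$, $E'>E(\omega)$ and $L(\omega,E')\ge c>0$. With $h=\lfloor D/2\rfloor$, assume that*

$$
16B^5e^{-c(h-P)}\le\kappa.\tag{5}
$$

*Let $\omega''=\omega'+(0,1/(rD'))$ with an integer $D'\ge D$. Then*

$$
E(\omega'')\ge E'+\frac{\kappa}{8B^5(D+1)} .
$$

*Moreover, a trial function supported in $[-h,h]$ gives this bound.*

*Proof.* Condition (5) implies $h\ge P+1$. Let $V'$ be a potential of $\omega'$, and let $\psi$ be its positive periodic solution at $T=E'$. Translate and normalize so that the defects are $D\mathbb Z$ and

$$
\psi(0)=\max_{s\in D\mathbb Z}\psi(s)=1 .
$$

*Step 1: decay between defects.* Between the defects $s$ and $s+D$, the function $\psi$ solves (2) for a potential of $\omega$. Let $\varphi_\pm$ be the Floquet solutions for that potential at $T=E'$. The solution

$$
\frac{\varphi_+}{\varphi_+(s)}+\frac{\varphi_-}{\varphi_-(s+D)}-\psi
$$

is nonnegative at $s$ and at $s+D$. Its quotient by $\varphi_+$ is monotone, so it is nonnegative in between. By (4),

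$$
\psi(s+t)\le Be^{-ct}+Be^{-c(D-t)}\le2B\qquad(0\le t\le D).\tag{6}
$$

For $s=0$ and $t=P$, the same comparison together with (5) and $e^{LP}\le B$ gives

$$
\psi(P)\le e^{-LP}+Be^{-c(D-P)}\le(1+\varepsilon)e^{-LP},\qquad L=L(\omega,E').
$$

*Step 2: the trial function.* Let $U$ be the potential of $\omega$ that agrees with $V'$ on $[1,D-1]$, with the same phase $\eta$. Lemma 3 provides $\tilde U$, $\tilde\varphi$ and $j\in[1,P+1]$. Normalize $\tilde\varphi$ by $\tilde\varphi(j-1)=\psi(j-1)$. Define

$$
(W,\Psi)=\begin{cases}(V',\psi)&\text{on }[-h,j-1],\\(\tilde U,\tilde\varphi)&\text{on }[j,h],\end{cases}
$$

and put $\Psi=0$ elsewhere. By Lemma 1(b), applied to the second frequency of $\omega'$, some potential of $\omega''$ is at least $W$ on $[-h,h]$.

*Step 3: the estimate.* On $[-h,h]$, the equation $H_W\Psi=E'\Psi$ can fail only at $-h$, $j-1$ and $h$. Thus

$$
\langle\Psi,(H_W-E')\Psi\rangle=\psi(j-1)\big(\tilde\varphi(j)-\psi(j)\big)-\psi(-h)\psi(-h-1)-\tilde\varphi(h)\tilde\varphi(h+1).
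$$

The first term is at least $\kappa\psi(j-1)^2\ge\kappa M^{-2P}=\kappa/B$.

By (4) and (6), we have $\psi(-h)\le2Be^{-ch}$ and

$$
\tilde\varphi(n)\le2B^2e^{-c(n-j+1)}\qquad(n\ge j).
$$

So the two boundary terms total at most $8B^4e^{-c(h-P)}$, which is at most $\kappa/(2B)$ by (5). Finally, $\|\Psi\|^2\le4B^4(D+1)$. Dividing gives the claim. $\square$

## 5. Discontinuity of the Growth Rate

Let $\omega_0=(\alpha_0,\beta_0)$ be a coprime pair with denominators $n_{-1}\ge1$ and $n_0\ge2$. Let the positive integers $n_1,n_2,\dots$ satisfy, for all $k\ge0$,

$$
\gcd(n_k,n_{k+1})=1,\qquad n_{k-1}^2\mid n_{k+1},\qquad n_{k+1}\ge\Gamma n_{k-1}^3n_k^2.\tag{7}
$$

Define $\omega=(\alpha,\beta)$ by

$$
\alpha=\alpha_0+\sum_{k=1,3,\dots}\frac1{n_k},\qquad \beta=\beta_0+\sum_{k=2,4,\dots}\frac1{n_k},
$$

and assume $\alpha,\beta<1$. Let $\omega_k$ keep the terms of index at most $k$, and put $E_k=E(\omega_k)$.

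**Theorem 1 (Positive exponent at the spectral edge).** *For all $\lambda,c>0$ there is $\Gamma_0\ge100$ with the following property. Suppose that (7) holds with $\Gamma\ge\Gamma_0$, that $E_1>E_0$, and that $L(\omega_0,E_1)\ge5c/4$. Then $E_k$ increases to $T_*:=E(\omega)$, and*

$$
L(\omega_k,E_{k+1})\ge c\quad(k\ge0),\qquad L(\omega,T_*)\ge c .
$$

*For $\lambda=5$ and $c=1.2$ one may take $\Gamma_0=100$.*

*Proof.* Put $P_k=n_{k-1}n_k$ and $D_k=n_{k+1}/n_{k-1}$. Every prime factor of $n_{k+1}$ divides $D_k$. Hence adding $1/n_{k+1}$ to a fraction with denominator $n_{k-1}$ produces the reduced denominator $n_{k+1}$. So $\omega_k$ is a coprime pair of period $P_k$, and

$$
D_k\ge\Gamma P_k^2,\qquad P_{k+1}=D_kP_k,\qquad D_{k+1}\ge D_k,\qquad \sum_{k\ge0}P_k^{-1}\le0.6 .
$$

*Constants.* Choose $C=C(\lambda)$ such that, for all $P\ge2$,

$$
\ln\frac{8MB^6}{\kappa}=(12P+1)\ln M+\ln\frac{128M^2P}{\lambda}\le CP .
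$$

Then choose $\Gamma_0\ge100$ with

$$
c(\Gamma_0-2)\ge C,\qquad 0.6\big(C/\Gamma_0+\Gamma_0^{-1/2}\big)\le c/4.\tag{8}
$$

For $\lambda=5$ we have $M=12$ and may take $C=36$. Then (8) holds with $c=1.2$ and $\Gamma_0=100$.

Since $\lfloor D_k/2\rfloor-P_k\ge(\Gamma-2)P_k$, the first inequality in (8) gives (5) for $(P,D)=(P_k,D_k)$.

*Induction.* Suppose that $E_{k+1}>E_k$ and $L(\omega_k,E_{k+1})\ge c$. Apply Lemma 4 to $\omega_k,\omega_{k+1},\omega_{k+2}$, exchanging the two frequencies if $k$ is odd. Here $r=n_k\ge2$. The lemma gives $E_{k+2}>E_{k+1}$ with an explicit gap.

Insert that gap into Lemma 2 with $T=E_{k+2}$, and use the monotonicity of $L(\omega_k,\cdot)$. We obtain

$$
L(\omega_{k+1},E_{k+2})\ge L(\omega_k,E_{k+1})-\frac{CP_k+\ln(D_k+1)}{D_k}.
$$

As $\ln(D+1)\le\sqrt D$, the last fraction is at most $(C/\Gamma+\Gamma^{-1/2})/P_k$. By (8), these losses sum to at most $c/4$. The induction therefore continues for all $k$.

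*The limit.* The sequence $E_k$ increases to a limit $T_*\le M$. For every $n$,

$$
L_n(\omega,T_*)=\lim_kL_n(\omega_k,E_{k+1})\ge c ,
$$

so $L(\omega,T_*)\ge c$.

It remains to identify $T_*$. Each finite segment of a potential of $\omega$ occurs on an open set of phases, and hence occurs for $\omega_k$ when $k$ is large. Thus $E(\omega)\le T_*$.

Conversely, every segment of at most $D_k+1$ sites of a potential of $\omega_{k+2}$ also occurs for $\omega$. To see this, start the segment at $n=0$ and round both phases down to multiples of their reciprocal denominators. Passing to $\omega$ raises each frequency by at most $2/n_{k+3}$. Since $2(D_k+1)/n_{k+3}<1/n_{k+2}$, no integer part in the segment changes. The trial function of Lemma 4 now gives $E(\omega)\ge E_{k+1}$ for all $k$. $\square$

We call $\omega$ *Diophantine* if there are $a,\sigma>0$ such that

$$
|l_0+l_1\alpha+l_2\beta|\ge a\max\{|l_1|,|l_2|\}^{-\sigma}
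$$

for all integers $l_0,l_1,l_2$ with $(l_1,l_2)\ne0$.

**Theorem 2 (Failure of the Floquet test in the limit).** *Under the assumptions of Theorem 1, let $\tau_*=(T_*,T_*/\alpha,T_*/\beta)$.*

*(i) The numbers $1,\alpha,\beta$ are rationally independent. If $\ln n_{k+1}/\ln n_k$ is bounded for $k\ge0$, then $\omega$ is Diophantine.*

*(ii) We have $\Lambda(\tau_*)\ge c/M-\gamma$. For almost all phases, the transition matrix at $\tau_*$ grows at least at this rate.*

*(iii) For every $\rho\in[-\gamma,\,c/M-\gamma]$ there are commensurate triples $\tau_k\to\tau_*$ whose largest Floquet exponent equals $\rho$ for all phases. For $\rho=-\gamma$ all three periods can be taken rational.*

*(iv) If $\rho<0$, each $\tau_k$ has a neighborhood in which (1) is uniformly ISS.*

*In particular, $\Lambda$ is discontinuous at $\tau_*$.*

*Proof.* (i) Let $l=\max\{|l_1|,|l_2|\}\ge1$, and take the least $k\ge1$ with $n_{k-1}>l$. The denominators of $\omega_k$ are coprime and exceed $l$. So the linear form, evaluated at $\omega_k$, is a nonzero multiple of $1/P_k$.

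Replacing $\omega_k$ by $\omega$ changes its value by at most

$$
\frac{2l}{n_{k+1}}\le\frac2{D_k}\le\frac1{2P_k}.
$$

Hence $|l_0+l_1\alpha+l_2\beta|\ge1/(2P_k)$. If $k\ge2$, then $n_{k-2}\le l$. Under the extra assumption, $P_k$ is therefore bounded by a fixed power of $l$.

(ii) This follows from Theorem 1, inequality (3), the remark after (3), and $T_*\le M$.

(iii) Let $k\ge1$. As $T$ runs from $E_k$ to $E_{k+1}$, the continuous function $L(\omega_k,T)/T$ goes from $0$ to at least $c/M$. Choose $T$ where it equals $\rho+\gamma$, and let $\tau_k$ have first period $T$ and ratios $\omega_k$. Both endpoints tend to $T_*$, so $\tau_k\to\tau_*$.

For $\rho=-\gamma$, take instead a rational $T\in(E_k-1/k,E_k]$ at which $L(\omega_k,T)=0$.

(iv) Choose $\mu$ with $L(\omega_k,T)<\mu<\gamma T$. Then $\|\Pi_n\|\le C_1e^{\mu n}$ for all $n$ and all potentials of $\omega_k$.

Fix $n$, and let $\tilde\omega$ be close enough to $\omega_k$. The formula in the proof of Lemma 1 shows that each of its two frequencies has at most one defect among $n$ consecutive sites. A segment of length $n$ thus consists of at most three segments of potentials of $\omega_k$ and at most two further sites. So $\|\Pi_n\|\le C_2e^{\mu n}$ for all potentials of $\tilde\omega$, with $C_2$ independent of $n$.

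Choose $n$ with $C_2e^{\mu n}<e^{\gamma Tn}$. The inequality $\sup\|\Pi_n\|<e^{\gamma Tn}$ persists under small changes of $T$. By submultiplicativity it implies $\Lambda<0$. $\square$

**Example 1 (revisited).** Take $\omega_0=(0,1/2)$ and $n_{-1}=1$. Let $n_k=2^{6^k}$ for even $k\ge0$ and $n_k=3^{6^k}$ for odd $k\ge1$. Condition (7) holds with $\Gamma=100$, and $\ln n_{k+1}/\ln n_k<10$.

The potentials of $\omega_0$ are at most $5$, so $E_0\le7$. Some potential of $\omega_1$ takes the value $10$, so $E_1\ge10$.

At $T=E_1$ we have $T-V\ge5$ for the potentials of $\omega_0$. The solution with $w(0)=0$ and $w(1)=1$ then satisfies $w(n+1)\ge4.7\,w(n)$, because $5-1/4.7>4.7$. Hence

$$
L(\omega_0,E_1)\ge\ln4.7>1.5 .
$$

Theorems 1 and 2 apply with $c=1.2$ and $M=12$. The pair $(\alpha,\beta)$ is Diophantine, $T_*\in[10,12]$, and

$$
\Lambda(T_*,T_*/\alpha,T_*/\beta)\ge\frac1{10}-\frac1{20}=\frac1{20}.
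$$

This triple is a limit of rational triples with $\Lambda=-1/20$. At each of them $L=0$, so both Floquet exponents equal $-1/20$. Each lies in an open set of uniformly ISS triples. $\square$

Neither large kicks nor these particular ratios are needed.

**Theorem 3 (Density).** *For every $\lambda>0$ there is a dense set of Diophantine pairs $\omega\in(0,1)^2$ with $L(\omega,E(\omega))>0$ for which the following hold at the triple $E(\omega)\cdot(1,1/\alpha,1/\beta)$.*

- *For every $\gamma$, the growth rate $\Lambda$ is discontinuous at this triple.*
- *If $\gamma>0$ is small enough, depending on $\lambda$ and $\omega$, the triple is exponentially unstable and is a limit of uniformly ISS rational triples.*

*Proof.* Coprime pairs with both denominators at least $2$ are dense. Fix such a pair $\omega_0$. We first show that $E_1-E_0$ is bounded away from zero for all large $n_1$.

Apply Lemma 3 at $T=E_0$, with the two frequencies exchanged and with $\psi$ the positive periodic solution for $U$. Normalize $\tilde\varphi(j-1)=\psi(j-1)$. Let $(W,\Psi)=(U,\psi)$ for $n<j$ and $(W,\Psi)=(\tilde U,\tilde\varphi)$ for $n\ge j$. Then $\Psi$ is positive and bounded. The sequence $(H_W-E_0)\Psi$ vanishes except at $j-1$, where it is at least $\kappa\psi(j-1)$.

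With $\chi(n)=\max\{0,1-|n-j+1|/h\}$, summation by parts gives

$$
\langle\chi\Psi,(H_W-E_0)\chi\Psi\rangle\ge\kappa\psi(j-1)^2-\sum_n\Psi(n)\Psi(n+1)\big(\chi(n+1)-\chi(n)\big)^2 .
$$

The sum is $O(1/h)$. Fix $h$ so large that the right-hand side is positive. By Lemma 1(b), whenever $D_0\ge h+2$, some potential of $\omega_1$ dominates $W$ on the support of $\chi$. Hence $E_1\ge E_0+\delta$, with $\delta>0$ independent of $n_1$.

Put $c=\frac45L(\omega_0,E_0+\delta)>0$, and take $\Gamma\ge\max\{\Gamma_0,h+2\}$. Let $n_{k+1}$ be the least power of $n_{k-1}$ that is at least $\Gamma n_{k-1}^3n_k^2$. Then (7) holds and $\ln n_{k+1}/\ln n_k$ is bounded. Also, $\omega\to\omega_0$ as $\Gamma\to\infty$. Theorems 1 and 2 now give all the claims, the last one for $0<\gamma<c/M$. $\square$

## 6. Discussion and Conclusion

With three impulse sequences, Floquet exponents at arbitrarily accurate commensurate periods can be uniformly negative while the true system is exponentially unstable. This happens in dimension two, with fixed invertible jump maps and Diophantine ratios.

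Both kick sequences are needed for the mechanism. The second clock places its defect within a distance of order $P$ of the first defect, and the resulting loss of order $P$ is spread over $D\gg P$ sites. With a single kick sequence and an irrational ratio, the exponent at the top of the spectrum is zero (Bellissard et al., 1989).

The result has two limitations. First, the misleading approximations are tuned in the common time scale. Theorem 2(iii) shows that in Example 1 other commensurate approximations do detect the instability. For unrestricted switching, Chitour et al. (2025) give a Berger–Wang formula for impulsive switched systems. We do not know whether, for a general linear system with three periodic sequences, a uniform Floquet margin at *all* nearby commensurate periods implies ISS.

Second, the ratios constructed here are dense but have Lebesgue measure zero. Whether a discontinuity occurs for almost all ratios, or for algebraic ones, when $\lambda$ is large is left open.
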